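\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\GM{{\mathbb G}}
\def\lam{\lambda}
\def\wt{\widetilde}
\def\ee{{\rm e}}
\def\ii{{\rm i}}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\title{On the spurious eigenvalues of the pseudo-inverse\\
spectral transformation of a singular pencil}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the spectral transformation $(A-\sigma B)^{\dagger}B$ of a singular
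pencil $A-zB$, in exact arithmetic and at a shift $\sigma$ that is not an
eigenvalue. A transformation of this kind is used in buckling analysis, where
the singularity comes from a common nullspace. For other singular pencils it
creates spurious eigenvalues, which move with the shift. We determine them and
compare them with those of the established regularization by a uniformly random
complex border. For every pencil, shift and $j$, the product of the distances
from the shift to the $j$ nearest spurious eigenvalues is at least the geometric
mean of the same product for a random border. Among borders chosen from
$A-\sigma B$ alone, only the one that yields the pseudo-inverse has this
property. The comparison also holds with high probability, up to a factor per
distance that is independent of the pencil, its size and its rank. In addition,
a simple eigenvalue close enough to the shift has nearly the least condition
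number that any border can give, and a contour integral of the trace counts the
eigenvalues in a region up to an explicit non-negative term.

\medskip
{\bf Keywords:} Singular pencil, spectral transformation, pseudo-inverse,
spurious eigenvalue, randomized regularization

{\bf Mathematics Subject Classifications:} 65F15, 15A22, 15A09, 60B20
\end{abstract}

\section{Introduction}

We consider the computation of the eigenvalues near a shift $\sigma$ of a pencil
\begin{equation}\label{eq:prob}
L(z)=A-zB,\qquad A,B\in\C^{m\times n}.
\end{equation}
Let $r=\max_z\rank L(z)$ be the normal rank, and put $k=n-r$ and $\ell=m-r$.
The pencil is singular if $k+\ell>0$. A number $\lam\in\C$ is an eigenvalue if
$\rank L(\lam)<r$. We assume throughout that $\sigma$ is not an eigenvalue.

Singular pencils $K-zK_G$ occur in the buckling analysis of unsupported
structures. Lin, Xie, Grimes and Bai \cite{LXGB} treat them by putting the
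pseudo-inverse in place of the inverse in the buckling spectral transformation.
Their matrix is $(K-\sigma K_G)^{\dagger}K$. For $A=K$ and $B=K_G$ it agrees with
$I+\sigma C$ on the orthogonal complement of the nullspace of $L(\sigma)$, where
\begin{equation}\label{eq:C}
C=(A-\sigma B)^{\dagger}B .
\end{equation}
In \cite{LXGB} the matrix $K$ is positive semi-definite. This forces the
singularity to come from a common nullspace, that is, all minimal indices of the
pencil are zero. Morikuni's contour integral method \cite{Morikuni} also uses the
pseudo-inverse, and its analysis assumes zero minimal indices as well.

The assumption can already fail for a preloaded structure (see
Example~\ref{ex:frame}). The nullspace of $L(z)$ then turns with $z$, and two
questions arise.
\begin{enumerate}
\item What are the eigenvalues of $C$?
\item If some of them are spurious, do they follow the shift and hide the wanted
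eigenvalues from a Krylov method? Would another generalized inverse do better?
\end{enumerate}

The classical approach to a general singular pencil is the staircase reduction
\cite{VanDooren}. The current alternatives that avoid it are mostly randomized.
Hochstenbach, Mehl and Plestenjak \cite{HMP1,HMP2,HMP3} make the pencil regular
by a perturbation, a projection or a border built from random matrices $U$ and
$V$; see also the survey \cite[\S14.4]{EKN}. Generically, the three variants
create the same spurious eigenvalues, apart from those that the user prescribes.
Kressner and Plestenjak \cite{KP} found the distribution of the resulting
condition numbers of the true eigenvalues. Meerbergen and Wang \cite{MW} combine
shift-invert Arnoldi with a sparse border taken from an LU factorization of
$L(\sigma)$. To our knowledge, none of these works bounds the distance of the
spurious eigenvalues from a shift. In a related operator setting, Golovanov
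\cite[Theorem~1.2]{Gol} shows that the pseudo-inverse need not minimize the
spectral radius among left inverses. So one should not expect it to be best for
each individual pencil.

In this paper we answer both questions for arbitrary pencils. The pseudo-inverse
corresponds to bordering by the null vectors of $L(\sigma)$. Let $\Pi_j$ be the
product of the distances from $\sigma$ to its $j$ nearest spurious eigenvalues,
and let $\wt\Pi_j$ be the same product for a uniformly random complex border.
Our main results are that
\begin{equation}\label{eq:main}
\Pi_j\ \ge\ \exp\E\log\wt\Pi_j\quad\mbox{for every } j,
\qquad
\PP\big(\Pi_j\ge x^{-j}\,\wt\Pi_j\mbox{ for all }j\big)\ \ge\ 1-b_p\,x^{-p}.
\end{equation}
Here $x\ge1$, $0<p<2$, and $b_p$ depends on $p$ only. Every other border violates
the first inequality for some pencil with the same matrix $L(\sigma)$. We find
the exact worst-case factor, for the right and the left border separately. There
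is no comparison in the opposite direction: for a family of pencils with $d$
spurious eigenvalues, the pseudo-inverse gains a factor of order at least
$\sqrt d$ at every shift in the unit disc.

The pseudo-inverse also improves on the conditioning found in \cite{KP}. For a
square pencil, a random border multiplies the optimal condition number of a simple
eigenvalue $\lam_0$ by at least $k+1$ in geometric mean. For the pseudo-inverse
the factor is $1+O(|\sigma-\lam_0|^2)$ as $\sigma\to\lam_0$.

The spectrum of $C$ is determined in \S\ref{sec:theory}. The comparison
\eqref{eq:main} is proved in \S\ref{sec:distance}, with an estimate for Gaussian
determinants deferred to Appendix~\ref{app}. Conditioning is treated in
\S\ref{sec:cond} and eigenvalue counts in \S\ref{sec:count}. Two examples follow
in \S\ref{sec:examples}, and \S\ref{sec:concl} concludes.

We write $\cdot^*$ for the conjugate transpose, $\|\cdot\|$ for the $2$-norm and
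$\|\cdot\|_F$ for the Frobenius norm. Range and nullspace are $\mc R(\cdot)$ and
$\mc N(\cdot)$. The matrices $Z\in\C^{n\times k}$ and $Y\in\C^{m\times\ell}$ are
orthonormal bases of $\mc N(L(\sigma))$ and $\mc N(L(\sigma)^*)$. A Gaussian matrix
has independent standard complex normal entries. The geometric mean of a positive
random variable is $\GM[X]=\exp\E\log X$. Empty products and determinants
equal~$1$.

\section{Theory}\label{sec:theory}

\subsection{Bordered pencils}

We first recall some standard facts \cite{Forney,Gantmacher}. Let $\chi(z)$ be the
monic greatest common divisor of the $r\times r$ minors of $L(z)$. Its zeros are
the finite eigenvalues, with their algebraic multiplicities. A right minimal basis
is an $n\times k$ polynomial matrix $N(z)$ with $L(z)N(z)=0$ such that $N(z)$ has
full rank for every $z\in\C$, and the matrix $N_\infty$ of the leading coefficients
of its columns has full rank. Its column degrees are the right minimal indices,
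and we denote their sum by $d_R$. Likewise, $M(z)$ is an $\ell\times m$ matrix
whose transpose is a right minimal basis of $L(z)^T$, with degree sum $d_L$. We put
$d=d_R+d_L$.

A \emph{border} is a pair of matrices $U\in\C^{m\times\ell}$ and
$V\in\C^{n\times k}$ with orthonormal columns. It defines a square pencil and two
polynomials,
\[
\mc L(z)=\begin{bmatrix}L(z)&U\\V^*&0\end{bmatrix},\qquad
f_V(z)=\det\big(V^*N(z)\big),\qquad g_U(z)=\det\big(M(z)U\big).
\]
The polynomial $f_V$ has degree at most $d_R$, and its coefficient of $z^{d_R}$ is
$\det(V^*N_\infty)$. For generic borders, the role of $f_V$ and $g_U$ is known from
\cite{HMP1,HMP2}. We need it for all borders.

\begin{lemma}\label{lem:det}
There is a constant $c\neq0$ such that $\det\mc L(z)=c\,\chi(z)f_V(z)g_U(z)$ for
every border.
\end{lemma}
\begin{proof}
By the Smith form, there are unimodular polynomial matrices
$P=\left[\begin{smallmatrix}P_1\\P_2\end{smallmatrix}\right]$ and $W=[W_1\ W_2]$
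with $PLW=\diag(D,0)$, where $D$ is $r\times r$ and $\det D=\chi$. From $LN=0$ we
get $N=W_2R$ with a square polynomial matrix $R$. Since $N(z)$ always has full
rank, $\det R$ is a non-zero constant. In the same way $M=R'P_2$ with $\det R'$ a
non-zero constant. Finally,
\[
\begin{bmatrix}P&\\&I_k\end{bmatrix}\mc L\begin{bmatrix}W&\\&I_\ell\end{bmatrix}
=\begin{bmatrix}D&0&P_1U\\0&0&P_2U\\V^*W_1&V^*W_2&0\end{bmatrix}
\]
has determinant $\pm\det D\,\det(V^*W_2)\det(P_2U)$.
\end{proof}

The zeros of $f_V$ and $g_U$ are the \emph{right} and \emph{left spurious
eigenvalues} of the border. We complete them by points at infinity to lists of
lengths $d_R$ and $d_L$. They may coincide with true eigenvalues. The left spurious
eigenvalues of $L$ for $U$ are the right spurious eigenvalues of $L^T$ for
$\overline U$. Hence each statement about one side transfers to the other.

The border is \emph{admissible} if $V^*Z$ and $Y^*U$ are non-singular. By
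Lemma~\ref{lem:det}, this means that $\mc L(\sigma)$ is non-singular. If $X$ is the
leading $n\times m$ block of $\mc L(\sigma)^{-1}$, then $XB$ is the shift-invert
matrix of the border. Since $\mc L(\sigma)^{-1}\mc L(z)$ is block triangular,
\begin{equation}\label{eq:XB}
\det\big(I-(z-\sigma)XB\big)=\det\mc L(z)/\det\mc L(\sigma).
\end{equation}
So a spurious eigenvalue $\lam$ produces the eigenvalue $1/(\lam-\sigma)$ of $XB$,
which is large when $\lam$ is near the shift.

\subsection{Spectrum of the transformation}

Let $\mc M$ be the span of all the spaces $\mc R(N(z))$. By the Kronecker form,
$\mc M$ has dimension $d_R+k$, and $A$ and $B$ map it into a space of dimension
$d_R$. In orthonormal bases, $L(z)$ restricts to a $d_R\times(d_R+k)$ pencil whose
nullspace represents $\mc R(N(z))$. This pencil has full row rank for every $z$, and
so does its leading coefficient. Its $d_R$th singular value therefore has a positive
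minimum $\tau_R$ over $\C$, and
\begin{equation}\label{eq:tau}
\|L(z)x\|\ge\tau_R\|x\|\qquad\mbox{for } z\in\C,\ x\in\mc M,\ x\perp\mc R(N(z)).
\end{equation}
We set $\tau_R=\infty$ if $d_R=0$, define $\tau_L$ from $L^T$, and put
$\tau=\min(\tau_R,\tau_L)$.

\begin{theorem}\label{thm:spec}
The matrix $C$ in \eqref{eq:C} is the shift-invert matrix of the border $(Y,Z)$, and
\begin{equation}\label{eq:char}
\det\big(I-(z-\sigma)C\big)=\frac{\chi(z)}{\chi(\sigma)}\cdot
\frac{\det(N(\sigma)^*N(z))}{\det(N(\sigma)^*N(\sigma))}\cdot
\frac{\det(M(z)M(\sigma)^*)}{\det(M(\sigma)M(\sigma)^*)} .
\end{equation}
Furthermore, for this border:
\begin{itemize}
\item[(i)] all $d$ spurious eigenvalues are finite, except for finitely many shifts;
\item[(ii)] every finite spurious eigenvalue satisfies $|\lam-\sigma|\ge\tau/\|B\|$;
\item[(iii)] if $\lam\in\C\setminus\{\sigma\}$ is not a left spurious eigenvalue,
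then $Cx=x/(\lam-\sigma)$ if and only if $L(\lam)x=0$ and $Z^*x=0$.
\end{itemize}
\end{theorem}
\begin{proof}
Multiplication verifies the classical identity \cite{BIG}
\[
\begin{bmatrix}L(\sigma)&Y\\Z^*&0\end{bmatrix}^{-1}
=\begin{bmatrix}L(\sigma)^{\dagger}&Z\\Y^*&0\end{bmatrix}.
\]
We have $\mc R(Z)=\mc R(N(\sigma))$ and $\mc R(Y)=\mc R(M(\sigma)^*)$. Thus
\eqref{eq:char} follows from \eqref{eq:XB} and Lemma~\ref{lem:det}.

For (i), the coefficient of $z^{d_R}$ in $\det(N(\sigma)^*N(z))$ is
$\det(N(\sigma)^*N_\infty)$. This is a polynomial in $\overline\sigma$ with leading
coefficient $\det(N_\infty^*N_\infty)>0$. The left factor is treated alike.

For (ii), let $f_Z(\lam)=0$. Then some unit vector $x\in\mc R(N(\lam))$ is orthogonal
to $\mc R(N(\sigma))$. By \eqref{eq:tau},
$\tau_R\le\|L(\sigma)x\|=|\lam-\sigma|\,\|Bx\|$.

For (iii), the equation $x=(\lam-\sigma)Cx$ is equivalent to $Z^*x=0$ together with
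$L(\sigma)^\dagger L(\lam)x=0$. The latter says that $L(\lam)x=Yw$ for some $w$.
Multiplying by $M(\lam)$ and using $g_Y(\lam)\ne0$ gives $w=0$.
\end{proof}

\begin{remark}
Let $A$ be Hermitian positive semi-definite and $B$ Hermitian. If $L(z)x=0$ with
$z\notin\R$, then $x^*Ax=z\,x^*Bx$ forces $x^*Ax=0$, so $Ax=Bx=0$. Hence $d=0$, which
explains why no spurious eigenvalues appear in \cite{LXGB}.
\end{remark}

\begin{remark}\label{rem:mv}
A factorization of $\mc L(\sigma)$ for any admissible border, such as the sparse one
of \cite{MW}, suffices to apply $C$. The off-diagonal blocks of
$\mc L(\sigma)^{-1}$ are $Z(V^*Z)^{-1}$ and $(Y^*U)^{-1}Y^*$. So $Z$ and $Y$ are
obtained by $k+\ell$ solves and orthonormalization. Moreover
$L(\sigma)XL(\sigma)=L(\sigma)$, and therefore
\[
L(\sigma)^\dagger=(I-ZZ^*)\,X\,(I-YY^*).
\]
This is the solve-and-project scheme called Method~2 in \cite{LXGB}. When $d=0$ the
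projections do not change the eigenvalues. When $d>0$ they can move the spurious
ones.
\end{remark}

\section{Distance of the spurious eigenvalues from the shift}\label{sec:distance}

For an admissible border, let $\Pi_j(U,V)\in(0,\infty]$ be the product of the
distances from $\sigma$ to the $j$ nearest spurious eigenvalues. Let $\Pi_j^R(V)$ and
$\Pi_j^L(U)$ be the corresponding products for the right and the left ones. Then
\begin{equation}\label{eq:merge}
\Pi_j(U,V)=\min\big\{\Pi_a^R(V)\,\Pi_b^L(U):\ a+b=j,\ 0\le a\le d_R,\ 0\le b\le d_L\big\}.
\end{equation}

A \emph{random border} $(\wt U,\wt V)$ is one for which each of $\mc R(\wt U)$ and
$\mc R(\wt V)$ has a unitarily invariant distribution. This is the complex model of
\cite{KP}. We do not need independence, so the choice $\wt U=\wt V$ for Hermitian
pencils \cite{HMP3} is included. The right spurious eigenvalues of a random border
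are distributed as the zeros of
\[
\wt f(z)=\det\big(GN(z)\big),\qquad G\in\C^{k\times n}\ \mbox{Gaussian}.
\]
Almost surely they are all finite and different from $\sigma$.

\subsection{Comparison in geometric mean}

The following theorem measures any border against a random one. The relevant
quantity is
\[
\omega(V)=|\det(V^*Z)|,
\]
the product of the cosines of the principal angles between $\mc R(V)$ and
$\mc N(L(\sigma))$. It equals $1$ if these spaces agree, and is smaller otherwise.

\begin{theorem}\label{thm:mean}
Let $V\in\C^{n\times k}$ have orthonormal columns, with $\omega(V)>0$.
\begin{itemize}
\item[(i)] For $1\le j\le d_R$,
\[
\Pi_j^R(V)\ \ge\ \omega(V)\;\GM\big[\Pi_j^R(\wt V)\big].
\]
\item[(ii)] If $\omega(V)<1$, there is a pencil with the same value at $\sigma$, the
same normal rank, $d_L=0$ and $d_R=j$ for some $j\ge1$, for which
\[
\Pi_j^R(V)=\omega(V),\qquad \GM\big[\Pi_j^R(\wt V)\big]=1,\qquad
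\Pi_j^R(Z)=1/\omega(V).
\]
\end{itemize}
\end{theorem}

The proof needs some preparation. Let $f$ be a polynomial of degree at most $d_R$
with $f(\sigma)\neq0$. Let $\rho_1\le\dots\le\rho_{d_R}\le\infty$ be the distances of
its zeros from $\sigma$, and write $\Pi_j(f)=\rho_1\cdots\rho_j$. Jensen's formula
reads
\begin{equation}\label{eq:jensen}
J_f(s):=\frac1{2\pi}\int_0^{2\pi}
\log\left|\frac{f(\sigma+\ee^{s+\ii\phi})}{f(\sigma)}\right|d\phi
=\sum_i\max(s-\log\rho_i,0).
\end{equation}
Thus $J_f$ is convex and piecewise linear with non-negative integer slopes, and
\begin{equation}\label{eq:legendre}
-\log\Pi_j(f)=\inf_{s\in\R}\big(J_f(s)-js\big).
\end{equation}
If $\rho_j<\infty$, the infimum is attained at $s=\log\rho_j$.

\begin{lemma}\label{lem:sub}
Put $\Phi(f)=\log|f(\sigma)|-\log\Pi_j(f)$. Let $f_\zeta$ be polynomials of degree at
most $d_R$ whose coefficients are polynomials in $\zeta$, and let $f_0(\sigma)\ne0$.
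Then
\[
\Phi(f_0)\le\frac1{2\pi}\int_0^{2\pi}\Phi(f_{\exp(\ii\phi)})\,d\phi .
\]
\end{lemma}
\begin{proof}
Exclude the finitely many $\zeta$ with $f_\zeta(\sigma)=0$. The companion matrix of
the monic polynomial
$\theta\mapsto\theta^{d_R}f_\zeta(\sigma+1/\theta)/f_\zeta(\sigma)$ is holomorphic in
$\zeta$. Its eigenvalues have moduli $1/\rho_i$, so its $j$th compound matrix has
spectral radius $1/\Pi_j(f_\zeta)$. By Vesentini's theorem
\cite{Vesentini}, \cite[\S6.4]{Ransford}, the logarithm of the spectral radius of a
holomorphic matrix function is subharmonic (the constant $-\infty$ is allowed).
Hence $\Phi(f_\zeta)$ is subharmonic off the excluded points.

Taking $s=0$ in \eqref{eq:legendre} gives
$\Phi(f)\le\max_{|z-\sigma|=1}\log|f(z)|$. So $\Phi(f_\zeta)$ is bounded above near
the excluded points, and they are removable \cite[\S3.6]{Ransford}. The claim is the
sub-mean value inequality.
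\end{proof}

\noindent{\em Proof of Theorem~\ref{thm:mean}.}
(i) The variable $\log\Pi_j(\wt f)$ is integrable. Indeed, by \eqref{eq:legendre} and
the ordering of the $\rho_i$,
\[
-J_{\wt f}(0)\le\log\Pi_j(\wt f)\le\frac j{d_R}\log\Pi_{d_R}(\wt f)
=\frac j{d_R}\log\left|\frac{\det(GN(\sigma))}{\det(GN_\infty)}\right|,
\]
and both bounds are integrable. Define
\[
G_\zeta=G\big(VV^*+\zeta(I-VV^*)\big),\qquad f_\zeta(z)=\det\big(G_\zeta N(z)\big).
\]
Then $f_0=\det(GV)f_V$. For $|\zeta|=1$ the matrix $G_\zeta$ is again Gaussian. Apply
Lemma~\ref{lem:sub} and take expectations:
\begin{equation}\label{eq:exp}
\E\log|\det(GV)|+\log|f_V(\sigma)|-\log\Pi_j^R(V)
\le\E\log|\wt f(\sigma)|-\E\log\Pi_j^R(\wt V).
\end{equation}
Write $N(\sigma)=ZR$. Then $|f_V(\sigma)|=\omega(V)|\det R|$ and
$|\wt f(\sigma)|=|\det(GZ)|\,|\det R|$. The matrices $GV$ and $GZ$ have the same
distribution, so \eqref{eq:exp} reduces to (i).

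(ii) After unitary changes of basis in $\mc R(V)$ and $\mc R(Z)$, we have
$V^*Z=\diag(c_1,\dots,c_k)$ with $0<c_i<1$ for $i\le j$ and $c_i=1$ for $i>j$. Let
$v_i$ and $z_i$ be the columns of $V$ and $Z$. Then $v_i=z_i$ for $i>j$. For $i\le j$
the vectors $v_i-c_iz_i$ are non-zero, mutually orthogonal and orthogonal to
$\mc R(Z)$. Hence $z_1,\dots,z_j,v_1,\dots,v_k$ are linearly independent. Define
$\widehat B$ by
\[
\widehat Bz_i=-L(\sigma)v_i\quad(i\le j),\qquad \widehat Bv_i=0\quad(i\le k),
\]
and by $\widehat B=0$ on the orthogonal complement of these vectors. With
$t=z-\sigma$, the pencil $L(\sigma)-t\widehat B$ annihilates
\[
\widehat N=[\,z_1-tv_1,\ \dots,\ z_j-tv_j,\ v_{j+1},\ \dots,\ v_k\,].
\]
This matrix has full rank for all $t$. It equals $Z$ at $t=0$, and
$\widehat N_\infty$ equals $V$ up to signs of columns. So the pencil has normal rank
$r$, and $\widehat N$ is a minimal basis with $d_R=j$. Also $Y^*\widehat B=0$, so
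$d_L=0$. Now
\[
f_V=\prod_{i\le j}(c_i-t),\qquad f_Z=\prod_{i\le j}(1-c_it),\qquad
\Pi_j(\wt f)=\frac{|\det(GZ)|}{|\det(GV)|},
\]
and the three values follow.
\hfill$\Box$

\begin{corollary}\label{cor:unique}
Fix the matrix $L(\sigma)$ and an admissible border $(U,V)$. The inequalities
\[
\Pi_j(U,V)\ge\GM\big[\Pi_j(\wt U,\wt V)\big],\qquad 1\le j\le d,
\]
hold for all pencils with this value at $\sigma$ and normal rank $\rank L(\sigma)$ if
and only if $\mc R(U)=\mc R(Y)$ and $\mc R(V)=\mc R(Z)$.
\end{corollary}
\begin{proof}
For the border $(Y,Z)$, choose $a$ and $b$ that attain the minimum in
\eqref{eq:merge}. By Theorem~\ref{thm:mean}(i) for $L$ and $L^T$,
\[
\Pi_j(Y,Z)\ge\GM\big[\Pi_a^R(\wt V)\,\Pi_b^L(\wt U)\big]\ge\GM\big[\Pi_j(\wt U,\wt V)\big].
\]
Any other border is excluded by Theorem~\ref{thm:mean}(ii), applied to $L$ or $L^T$.
\end{proof}

\begin{remark}
Deleting $k$ columns, as in \cite{MW}, corresponds to a matrix $V$ made of coordinate
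vectors. Then $\omega(V)$ is the modulus of a $k\times k$ minor of $Z$. Suppose that
$k=1$, $n>1$, and the entries of $Z$ have equal moduli. Whichever column is deleted,
Theorem~\ref{thm:mean}(ii) gives a pencil with a spurious eigenvalue at distance
$n^{-1/2}$ from the shift. The projections of Remark~\ref{rem:mv} move it to
distance $n^{1/2}$.
\end{remark}

\subsection{Comparison in probability}

A geometric mean leaves open the possibility that a random border is often much
better than the pseudo-inverse. The next theorem excludes this.

\begin{theorem}\label{thm:prob}
Let $d\ge1$ and $x\ge1$.
\begin{itemize}
\item[(i)] $\PP\big(\Pi_1(\wt U,\wt V)>x\,\Pi_1(Y,Z)\big)\le\ee\,x^{-2}$.
\item[(ii)] For each $0<p<2$ there is a constant $b_p$, depending only on $p$, such that
\[
\PP\big(\Pi_j(\wt U,\wt V)>x^j\,\Pi_j(Y,Z)\ \mbox{ for some } j\le d\big)\le b_p\,x^{-p}.
\]
\end{itemize}
\end{theorem}

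We combine Jensen's formula with a pointwise tail bound, as in the Offord-type
estimates for Gaussian analytic functions \cite{Sodin}. Here $\wt f$ is not Gaussian
when $k>1$, and the fluctuations of $\log|\wt f(z)|$ grow with $k$. The next lemma
shows that the fluctuations of a \emph{ratio} of two values are controlled by
principal angles alone. The same angles measure the advantage of the pseudo-inverse,
and this is why $k$ drops out.

\begin{lemma}\label{lem:gauss}
Let $Q_0,Q_1\in\C^{n\times k}$ have orthonormal columns, with
$\omega=|\det(Q_0^*Q_1)|>0$. If $G\in\C^{k\times n}$ is Gaussian and $\epsilon>0$, then
\[
\PP\big(|\det(GQ_1)|\le\epsilon\,|\det(GQ_0)|\big)\le\epsilon^2\big(1+2\log(1/\omega)\big).
\]
For $k=1$ the probability is at most $\epsilon^2$, also when $\omega=0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\noindent{\em Proof of Theorem~\ref{thm:prob}.}
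Let $Q(z)=N(z)(N(z)^*N(z))^{-1/2}$, and take $Z=Q(\sigma)$. Define
\[
a(z)=-\log|\det(Z^*Q(z))|\ge0,\qquad
w(z)=\log\left|\frac{\det(GQ(z))}{\det(GZ)}\right| .
\]
The function $a$ is deterministic, and it is finite except at the zeros of $f_Z$. We
have
\[
\log|\wt f(z)/\wt f(\sigma)|=\log|f_Z(z)/f_Z(\sigma)|+a(z)+w(z).
\]
Let $\langle\cdot\rangle_s$ denote the mean over the circle $|z-\sigma|=\ee^s$. Then
\begin{equation}\label{eq:split}
J_{\wt f}(s)=J_{f_Z}(s)+\langle a\rangle_s+\langle w\rangle_s .
\end{equation}
Lemma~\ref{lem:gauss}, applied to $Z$ and $Q(z)$ in both orders, gives for each sign
\begin{equation}\label{eq:tail}
\PP\big(\pm2w(z)\ge u\big)\le\big(1+2a(z)\big)\,\ee^{-u},\qquad u\in\R .
\end{equation}

(i) Put $\xi=-2(a+w)$. By \eqref{eq:tail},
\[
\PP(\xi(z)\ge u)\le(1+2a(z))\,\ee^{-2a(z)}\,\ee^{-u}\le\ee^{-u}.
\]
Hence $\E\max(\xi(z)-u+1,0)\le\ee^{1-u}$. By convexity the same bound holds for
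$\langle\xi\rangle_s$, and Markov's inequality yields
\begin{equation}\label{eq:avg}
\PP\big(\langle\xi\rangle_s\ge u\big)\le\ee^{1-u}.
\end{equation}
We may assume that $\Pi_1(Y,Z)$ is finite and, after a transposition if needed, that
it equals $\Pi_1^R(Z)$. Choose $\ee^s=x\,\Pi_1^R(Z)$, so that $J_{f_Z}(s)\ge\log x$.
On the event in (i) we have $J_{\wt f}(s)=0$. Then \eqref{eq:split} gives
$\langle\xi\rangle_s\ge2\log x$, and \eqref{eq:avg} proves (i).

(ii) Fix $j\le d_R$ with $\Pi_j^R(Z)<\infty$, and let $R_j=\Pi_j(\wt f)/\Pi_j^R(Z)$.
We will show that
\begin{equation}\label{eq:moment}
\E R_j^{\,p}\le b_p'\,j
\end{equation}
with $b_p'$ depending only on $p$. Put $\alpha=1+p/2$, $q=(\alpha+p)/2$ and
$\beta=(\alpha-p)/2$. Then $\beta>0$, $q+\beta=\alpha<2$ and $q-\beta=p$.

If a positive random variable satisfies $\PP(X\ge y)\le c/y$ for all $y>0$, then
$\E X^{\alpha/2}\le 2c^{\alpha/2}/(2-\alpha)$. So \eqref{eq:tail} and the convexity of
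the exponential give
\begin{equation}\label{eq:mgf}
\E\,\ee^{\pm\alpha\langle w\rangle_s}\le\frac2{2-\alpha}\big(1+2\langle a\rangle_s\big).
\end{equation}
Define a deterministic function $h$ and a random function $F$ by
\begin{align*}
h(s)&=J_{f_Z}(s)-js+\log\Pi_j^R(Z)+\langle a\rangle_s,\\
F(s)&=J_{\wt f}(s)-js+\log\Pi_j^R(Z)=h(s)+\langle w\rangle_s .
\end{align*}
By \eqref{eq:legendre}, $h(s)\ge\langle a\rangle_s\ge0$ and $\min F=-\log R_j$. Choose a
deterministic $s_*$ with $h(s_*)\le\inf h+1$, so that $h(s_*)\le h(s)+1$ for all $s$.
H\"older's inequality with exponents $\alpha/q$ and $\alpha/\beta$, together with
\eqref{eq:mgf}, gives for every $s$
\begin{equation}\label{eq:holder}
\E\,\ee^{-qF(s)+\beta F(s_*)}\le\frac{2\ee^{\beta}}{2-\alpha}\,(3+2h(s))\,\ee^{-ph(s)}\le b_p'' ,
\end{equation}
where $b_p''$ depends only on $p$ because $h(s)\ge0$.

It remains to pass from fixed $s$ to the minimum of $F$. Let $s_0$ be the minimizer of
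$F$ nearest to $s_*$. The function $F$ is convex, and its slopes are integers not less
than $-j$. Between $s_0$ and $s_*$ they are non-zero and of one sign. Therefore
\[
|s_0-s_*|\le F(s_*)-F(s_0),\qquad F(s_0-t)\le F(s_0)+jt\quad(t\ge0).
\]
For $s=s_0-t$ with $t\ge0$, these two inequalities imply
\[
-qF(s)+\beta F(s_*)-\beta|s-s_*|\ \ge\ -pF(s_0)-(qj+\beta)t .
\]
Exponentiate and integrate over $t\ge0$. Since $qj+\beta\le2j$, we obtain
\[
R_j^{\,p}=\ee^{-pF(s_0)}\le2j\int_{\R}\ee^{-qF(s)+\beta F(s_*)}\,\ee^{-\beta|s-s_*|}\,ds .
\]
Now \eqref{eq:holder} gives \eqref{eq:moment} with $b_p'=4b_p''/\beta$.

For $x\ge2$, Markov's inequality and \eqref{eq:moment} show that
\[
\PP(R_j>x^j\mbox{ for some }j)\le b_p'\sum_{j\ge1}jx^{-pj}\le\frac{b_p'}{(1-2^{-p})^2}\,x^{-p}.
\]
The same bound holds for the left spurious eigenvalues. Outside the two exceptional
events, \eqref{eq:merge} gives $\Pi_j(\wt U,\wt V)\le x^j\Pi_j(Y,Z)$ for all $j$. The
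range $1\le x<2$ is covered by taking $b_p\ge2^p$.
\hfill$\Box$

\begin{remark}
The exponent $2$ cannot be increased. Take $L(z)=[\,z\ \ z-1\,]$ and $\sigma=0$, so
that $N(z)=[\,1-z\ \ z\,]^T$ and $\Pi_1^R(Z)=1$. With $G=[\,g_1\ g_2\,]$ we have
$\Pi_1(\wt f)=|1-g_2/g_1|^{-1}$. The ratio $g_2/g_1$ has density
$\pi^{-1}(1+|\zeta|^2)^{-2}$, so the probability in (i) is asymptotic to $1/(4x^2)$.

The products cannot be replaced by individual distances either. For $\epsilon>0$, take
\[
L(z)=\begin{bmatrix}0&-z&1\\-z&\epsilon&z\end{bmatrix},\qquad
N(z)=[\,\epsilon+z^2\ \ \ z\ \ \ z^2\,]^T,\qquad\sigma=0.
\]
Both zeros of $f_Z$ have modulus $\sqrt\epsilon$. As $\epsilon\to0$, one zero of
$\wt f$ is of order $\epsilon$ and the other has a non-zero limit.
\end{remark}

\section{Conditioning of the true eigenvalues}\label{sec:cond}

We begin with the setting of \cite{KP}. Let $\lam_0$ be a simple zero of $\chi$. Let
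$Z_0$ and $Y_0$ be orthonormal bases of $\mc R(N(\lam_0))$ and $\mc R(M(\lam_0)^*)$.
Complete them to orthonormal bases $[Z_0\ x_0]$ of $\mc N(L(\lam_0))$ and $[Y_0\ y_0]$
of $\mc N(L(\lam_0)^*)$. Differentiating $LN=0$ and $ML=0$ gives
\begin{equation}\label{eq:diff}
BN(z)=L(z)N'(z),\qquad M(z)B=M'(z)L(z).
\end{equation}
Hence $[Y_0\ y_0]^*B[Z_0\ x_0]$ vanishes except for its last entry $\gamma=y_0^*Bx_0$.

Suppose that $\lam_0$ is not spurious for $(U,V)$, as is the case for $(Y_0,Z_0)$. By
Lemma~\ref{lem:det}, $\lam_0$ is a simple eigenvalue of $\mc L$. Its right and left
eigenvectors are $x\in x_0+\mc R(Z_0)$ and $y\in y_0+\mc R(Y_0)$, padded with zeros,
where $V^*x=0$ and $U^*y=0$. Simplicity implies $\gamma=y^*Bx\neq0$. The condition
number of $\lam_0$ as an eigenvalue of $\mc L$ is
\[
\kappa(U,V)=\kappa_0\,\|x\|\,\|y\|\ \ge\ \kappa_0:=\sqrt{1+|\lam_0|^2}\,/\,|\gamma| .
\]
The optimal value $\kappa_0$ also governs the weak condition number of Lotz and
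Noferini \cite{LN}.

For a random border, $x$ spans a uniformly distributed line in a space of dimension
$k+1$. So for $k\ge1$ the variable $\|x\|^{-2}$ has the distribution ${\rm Beta}(1,k)$,
and likewise for $y$ \cite[\S4]{KP}. With $H_k=\sum_{i\le k}1/i$, this gives
\begin{equation}\label{eq:KP}
\GM[\kappa(\wt U,\wt V)]=\kappa_0\,\ee^{(H_k+H_\ell)/2}\ge\kappa_0\sqrt{(k+1)(\ell+1)} .
\end{equation}
Near the shift, the pseudo-inverse avoids this loss.

\begin{theorem}\label{thm:cond}
Let $\lam_0$ be a simple finite eigenvalue, and suppose that
\[
\eta:=|\sigma-\lam_0|\,\|B\|^2\,\|L(\lam_0)^\dagger\|\,/\,|\gamma|<1 .
\]
Then $\lam_0$ is not spurious for $(Y,Z)$, and $\kappa(Y,Z)\le\kappa_0/(1-\eta^2)$.
\end{theorem}
\begin{proof}
Let $v\in\mc R(Z)$ be a unit vector. Write $v=Z_0u+cx_0+v_1$ with
$v_1\perp\mc N(L(\lam_0))$. From $L(\lam_0)v=(\sigma-\lam_0)Bv$ we get
\[
v_1=(\sigma-\lam_0)L(\lam_0)^\dagger Bv,\qquad 0=y_0^*Bv=c\gamma+y_0^*Bv_1 .
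\]
Since $v_1\perp x_0$, we have $|y_0^*Bv_1|^2\le(\|B\|^2-|\gamma|^2)\|v_1\|^2$. Therefore
\[
\|(I-Z_0Z_0^*)v\|^2=|c|^2+\|v_1\|^2\le\|B\|^2\|v_1\|^2/|\gamma|^2\le\eta^2 .
\]
So all singular values of the square matrix $Z^*Z_0$ are at least $\sqrt{1-\eta^2}$.
It follows that $f_Z(\lam_0)\ne0$ and $\|(I-ZZ^*)Z_0\|\le\eta$. As $Z^*x=0$,
\[
\|x\|^2=1+\|Z_0^*x\|^2=1+\|Z_0^*(I-ZZ^*)x\|^2\le1+\eta^2\|x\|^2 .
\]
Thus $\|x\|^2\le1/(1-\eta^2)$. The same argument for $L^T$ gives $g_Y(\lam_0)\ne0$ and
$\|y\|^2\le1/(1-\eta^2)$.
\end{proof}

\section{Counting eigenvalues}\label{sec:count}

The inertia counts of \cite{LXGB} rely on semi-definiteness. For a general pencil one
can integrate the trace of $C$ as the shift runs along a contour. The following theorem
gives the exact effect of the minimal indices on this integral. In it, $Z_z$ and $Y_z$
are orthonormal bases of $\mc N(L(z))$ and $\mc N(L(z)^*)$, and $dS$ is the area element.

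\begin{theorem}\label{thm:count}
Let $\Omega$ be a bounded domain whose boundary is piecewise smooth and contains no
eigenvalue. Let $\nu(\Omega)$ be the number of eigenvalues in $\Omega$, with algebraic
multiplicities. Then
\begin{equation}\label{eq:count}
-\frac1{2\pi\ii}\oint_{\partial\Omega}\tr\big(L(z)^\dagger B\big)\,dz=\nu(\Omega)+\mu(\Omega),
\end{equation}
where
\[
\mu(\Omega)=\frac1\pi\iint_\Omega
\Big(\|L(z)^\dagger BZ_z\|_F^2+\|Y_z^*BL(z)^\dagger\|_F^2\Big)\,dS .
\]
If $d=0$, then $\mu(\Omega)=0$. If $d>0$, then
\[
0<\mu(\Omega)<d\qquad\mbox{and}\qquad
\mu(\Omega)\le\frac{(k+\ell)\,\|B\|^2}{\pi\tau^2}\,{\rm area}(\Omega).
\]
\end{theorem}
\begin{proof}
The function $\psi=\log\det(N^*N)+\log\det(MM^*)$ is real-analytic on $\C$.
Differentiate \eqref{eq:char} at $z=\sigma$ and rename $\sigma$ as $z$. This gives
\[
-\tr\big(L(z)^\dagger B\big)=\chi'(z)/\chi(z)+\partial_z\psi(z).
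\]
By the argument principle and Green's formula, the left side of \eqref{eq:count} equals
$\nu(\Omega)+\pi^{-1}\iint_\Omega\partial_{\bar z}\partial_z\psi\,dS$.

Let $Q=N(N^*N)^{-1/2}$. Differentiating
$\partial_z\log\det(N^*N)=\tr((N^*N)^{-1}N^*N')$ yields
\[
\partial_{\bar z}\partial_z\log\det(N^*N)=\|T\|_F^2,\qquad T=(I-QQ^*)N'(N^*N)^{-1/2}.
\]
Away from the eigenvalues we have $I-QQ^*=L^\dagger L$, so \eqref{eq:diff} gives
$T=L^\dagger BQ$. The same computation for $L^T$ completes the proof of
\eqref{eq:count}.

The $k$ columns of $T$ lie in $\mc M$ and are orthogonal to $\mc R(N(z))$, and $LT=BQ$.
By \eqref{eq:tau}, each has norm at most $\|B\|/\tau_R$. Together with the left
analogue, this gives the last bound. Finally, $\partial_z\psi=d/z+O(|z|^{-2})$ at
infinity. So the non-negative density $\pi^{-1}\partial_{\bar z}\partial_z\psi$ has total
mass $d$. If $d>0$, it is positive almost everywhere because it is real-analytic.
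\end{proof}

\begin{remark}
The integral is always an upper bound for $\nu(\Omega)$. Its integer part equals
$\nu(\Omega)$ if the last bound in Theorem~\ref{thm:count} is below $1$. The integral
itself equals $\nu(\Omega)$ exactly when $d=0$, which is the assumption made in
\cite{Morikuni}. The correction term has a familiar form. Up to normalization, it is the
curvature of the bundles of nullspaces \cite{CD}, and the same expression gives the
expected density of Gaussian zeros \cite{EK}.
\end{remark}

\section{Examples}\label{sec:examples}

Both examples are worked out exactly. The first shows that spurious eigenvalues occur in
buckling analysis. The second shows that the advantage over a random border is
unbounded.

\begin{example}\label{ex:frame}
Consider an unsupported pin-jointed framework with nodes $p_i\in\R^3$ that are not
collinear and satisfy $\sum_ip_i=0$. Its elastic stiffness matrix $K_E$ annihilates the
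rigid body modes. Force densities $t_{ij}=t_{ji}$ in the bars balance the nodal loads
$F_i=\sum_jt_{ij}(p_i-p_j)$. They contribute the stress stiffness
$(Su)_i=\sum_jt_{ij}(u_i-u_j)$. Thus $S$ annihilates translations, and it maps the
rotation $(a\times p_i)_i$ to $(a\times F_i)_i$.

Let $e_1,e_2,e_3$ be the coordinate vectors. Suppose that the framework carries a fixed
preload $(w_ie_1)_i$ and a variable load $z\,(w_ie_2)_i$. Both are self-equilibrated when
$\sum_iw_i=0$ and $\sum_iw_ip_i=0$, and we assume $w\ne0$. The buckling pencil $K-zK_G$
has $K=K_E+S_{\rm pre}$ and $K_G=-S_{\rm var}$. The rotation
$u(z)=((e_1+ze_2)\times p_i)_i$ satisfies
\[
(K-zK_G)\,u(z)=0,\qquad K_G\,u(z)=-(w_ie_3)_i\neq0\qquad\mbox{for all }z .
\]
So the singularity is not due to a common nullspace alone, and $d_R=d_L\ge1$.

If $k=4$, the three translations and $u(z)$ form a minimal basis. Let
$\Theta=\sum_i(\|p_i\|^2I-p_ip_i^T)$ and let $\sigma$ be real. Then $f_Z(z)$ is a multiple
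of $(e_1+\sigma e_2)^T\Theta(e_1+ze_2)$. By Theorem~\ref{thm:spec}, the pseudo-inverse has
the double real spurious eigenvalue
\[
\lam=-\frac{\Theta_{11}+\sigma\Theta_{12}}{\Theta_{12}+\sigma\Theta_{22}},
\]
provided the denominator is non-zero. The vector $u(\lam)$ is an eigenvector of $C$. It
has zero residual and is perpendicular to the common nullspace. So it passes both
accuracy checks of \cite{LXGB}, although in general $\lam$ is not a buckling load.
\end{example}

\begin{example}
Let $L(z)$ be the $d\times(d+1)$ pencil defined by
\[
(L(z)x)_i=\sqrt i\;x_i-z\sqrt{d-i+1}\;x_{i-1},\qquad i=1,\dots,d .
\]
True eigenvalues may be added by a direct sum with a regular pencil. The minimal basis is
$N(z)=\big(\binom di^{1/2}z^i\big)_{i=0}^d$, and $N(\sigma)^*N(z)=(1+\overline\sigma z)^d$.
The pseudo-inverse therefore puts all $d$ spurious eigenvalues at $-1/\overline\sigma$.
Their distance from the shift is $|\sigma|+1/|\sigma|\ge2$.

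Now let $|\sigma|\le1$ and $\delta=\ee^s\le1$. For a random border, in the notation of
\S\ref{sec:distance},
\[
J_{\wt f}(s)=\langle\log\|N\|\rangle_s-\log\|N(\sigma)\|+\langle w\rangle_s .
\]
The Laplacian of $\log\|N(z)\|$ is $2d/(1+|z|^2)^2$, which is at least $2d/25$ for
$|z|\le2$. Hence $J_{\wt f}(s)\ge d\delta^2/50+\langle w\rangle_s$. By the case $k=1$ of
Lemma~\ref{lem:gauss}, the proof of \eqref{eq:avg} applies to $-2w$. We conclude that
\[
\PP\big(\Pi_1^R(\wt V)>\delta\big)\le\exp\big(1-d\delta^2/25\big).
\]
So with high probability a random border has a spurious eigenvalue within $O(d^{-1/2})$
of the shift, while the pseudo-inverse has none closer than $2$.
\end{example}

\section{Concluding Remark}\label{sec:concl}

The pseudo-inverse transformation retains the finite eigenvalues of every singular
pencil. In the sense of \eqref{eq:main}, it keeps the spurious ones as far from the shift
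as a random complex border does, and no other border chosen from $A-\sigma B$ alone always
achieves this in geometric mean. A border that also uses $B$ can do better on a particular
pencil. Our results assume exact arithmetic and a known normal rank. We have not treated
real random borders, and we do not know whether Theorem~\ref{thm:prob}(ii) holds with
$p=2$.

\appendix

\section{The ratio of two Gaussian determinants}\label{app}

In this section we prove Lemma~\ref{lem:gauss}. We first compute a moment. For a set $I$
of indices, $X_I$ denotes the corresponding columns of $X$.

\begin{lemma}\label{lem:wishart}
Let $k\ge2$, let $X\in\C^{(k-1)\times k}$ be Gaussian, and let $|I|=k-1-t$ with
$0\le t\le k-1$. Then
\[
\E\,\frac{\det(X_I^*X_I)}{\det(XX^*)}=\frac{t+1}{k\;t!}.
\]
\end{lemma}
\begin{proof}
The ratio of the leading principal minors of $XX^*$ of orders $i$ and $i-1$ is the squared
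distance of row $i$ from the span of the earlier rows. These ratios are independent Gamma
variables of shape $k-i+1$, and their reciprocals have means $1/(k-i)$. So a principal
minor of $XX^*$ of order $k-1-t$, divided by $\det(XX^*)$, has mean $1/t!$. There are
$\binom{k-1}t$ such minors. By the Cauchy--Binet formula, their sum equals the sum of
$\det(X_I^*X_I)$ over all $\binom k{t+1}$ sets $I$. The claim follows by symmetry, since
$\binom{k-1}t/\binom k{t+1}=(t+1)/k$.
\end{proof}

\noindent{\em Proof of Lemma~\ref{lem:gauss}.}
Let $\eta_0$ and $\eta_1$ be linear functionals, of variance one, of the same Gaussian
vector. We claim that
\begin{equation}\label{eq:scalar}
\PP(|\eta_1|\le\delta|\eta_0|)\le\delta^2,\qquad\delta>0 .
\end{equation}
Only $\delta<1$ needs proof. The Hermitian form $|\eta_1|^2-\delta^2|\eta_0|^2$ has trace
$1-\delta^2$. Apart from zeros, its eigenvalues are $1-\delta^2+b$ and $-b$, for some
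$0\le b\le\delta^2$. It is therefore distributed as $(1-\delta^2+b)E_1-bE_2$ with
independent standard exponential variables $E_1$ and $E_2$. This is non-positive with
probability $b/(1-\delta^2+2b)\le\delta^2/(1+\delta^2)$. Thus \eqref{eq:scalar} holds, and
the case $k=1$ is proved.

Now let $k\ge2$, and let $H$ consist of the first $k-1$ rows of $G$. Given $H$, the
determinant $\det(GQ_i)$ is a linear functional of the last row. Its variance is
$D_i=\det(HQ_iQ_i^*H^*)$, which is positive almost surely. By \eqref{eq:scalar},
\begin{equation}\label{eq:cond}
\PP\big(|\det(GQ_1)|\le\epsilon|\det(GQ_0)|\big)\le\epsilon^2\,\E[D_0/D_1].
\end{equation}

Let $c_i$ and $s_i$ be the cosines and sines of the principal angles between $\mc R(Q_0)$
and $\mc R(Q_1)$. After unitary changes of basis, $Q_0=Q_1\diag(c_i)+W$, where $Q_1^*W=0$
and $W^*W=\diag(s_i^2)$. So we may write
\[
HQ_1=X,\qquad HQ_0=X\diag(c_i)+X'\diag(s_i)
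\]
with independent Gaussian matrices $X$ and $X'$.

By Cauchy--Binet, $D_0$ is the sum of $|\det(HQ_0)_S|^2$ over the $k$ sets $S$ of $k-1$
columns. Expand each determinant according to the set $T\subseteq S$ of columns taken from
$X'$. Given $X$, the terms for different $T$ are orthogonal, as one sees by changing the
sign of a column of $X'$. Projecting $X'_T$ onto the orthogonal complement of
$\mc R(X_{S\setminus T})$ gives
\[
\E\big[\,|\det[X_{S\setminus T}\ X'_T]|^2\bigm|X\big]
=|T|!\,\det(X_{S\setminus T}^*X_{S\setminus T}).
\]
Lemma~\ref{lem:wishart} now yields
\[
\E\frac{D_0}{D_1}
=\frac1k\sum_S\sum_{T\subseteq S}(|T|+1)\prod_{i\in T}s_i^2\prod_{i\in S\setminus T}c_i^2
=\frac1k\sum_S\Big(1+\sum_{i\in S}s_i^2\Big)\le1+\sum_{i=1}^ks_i^2 .
\]
Finally, $s_i^2\le-2\log c_i$ and $\prod_ic_i=\omega$. Substitution in \eqref{eq:cond}
completes the proof.
\hfill$\Box$

\begin{thebibliography}{99}

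\bibitem{BIG} A.~Ben-Israel and T.~N.~E. Greville.
{\em Generalized Inverses: Theory and Applications}. Springer, 2nd edition, 2003.

\bibitem{CD} M.~J. Cowen and R.~G. Douglas.
Complex geometry and operator theory. {\em Acta Math.}, 141:187--261, 1978.

\bibitem{EK} A.~Edelman and E.~Kostlan.
How many zeros of a random polynomial are real?
{\em Bull. Amer. Math. Soc.}, 32:1--37, 1995.

\bibitem{EKN} E.~N.~W. Epperly, D.~Kressner, and Y.~Nakatsukasa.
Randomized algorithms in numerical linear algebra for scientific computing.
arXiv:2610.38157, 2026.

\bibitem{Forney} G.~D. Forney, Jr.
Minimal bases of rational vector spaces, with applications to multivariable linear
systems. {\em SIAM J. Control}, 13:493--520, 1975.

\bibitem{Gantmacher} F.~R. Gantmacher.
{\em The Theory of Matrices}, Vols. 1 and 2. Chelsea, 1959.

\bibitem{Gol} Y.~Golovanov.
Left resolvents, spectral-radius attainment, and Fredholm complements.
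arXiv:2612.01406, 2026.

\bibitem{HMP1} M.~E. Hochstenbach, C.~Mehl, and B.~Plestenjak.
Solving singular generalized eigenvalue problems by a rank-completing perturbation.
{\em SIAM J. Matrix Anal. Appl.}, 40, 2019. arXiv:1805.07657.

\bibitem{HMP2} M.~E. Hochstenbach, C.~Mehl, and B.~Plestenjak.
Solving singular generalized eigenvalue problems. Part II: projection and augmentation.
{\em SIAM J. Matrix Anal. Appl.}, 44, 2023. arXiv:2208.01359.

\bibitem{HMP3} M.~E. Hochstenbach, C.~Mehl, and B.~Plestenjak.
Solving singular generalized eigenvalue problems. Part III: structure preservation.
arXiv:2406.07109, 2024.

\bibitem{KP} D.~Kressner and B.~Plestenjak.
Analysis of eigenvalue condition numbers for a class of randomized numerical methods for
singular matrix pencils. arXiv:2305.13118, 2023.

\bibitem{LXGB} C.-P. Lin, H.~Xie, R.~Grimes, and Z.~Bai.
On the shift-invert Lanczos method for the buckling eigenvalue problem.
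arXiv:1910.08652, 2019.

\bibitem{LN} M.~Lotz and V.~Noferini.
Wilkinson's bus: weak condition numbers, with an application to singular polynomial
eigenproblems. {\em Found. Comput. Math.}, 20:1439--1473, 2020.

\bibitem{MW} K.~Meerbergen and Z.~Wang.
The shift-and-invert Arnoldi method for singular matrix pencils.
arXiv:2411.02895, 2024.

\bibitem{Morikuni} K.~Morikuni.
Projection method for eigenvalue problems of linear nonsquare matrix pencils.
{\em SIAM J. Matrix Anal. Appl.}, 42, 2021. arXiv:2007.01183.

\bibitem{Ransford} T.~Ransford.
{\em Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{Sodin} M.~Sodin.
Zeros of Gaussian analytic functions. {\em Math. Res. Lett.}, 7:371--381, 2000.

\bibitem{VanDooren} P.~Van Dooren.
The computation of Kronecker's canonical form of a singular pencil.
{\em Linear Algebra Appl.}, 27:103--140, 1979.

\bibitem{Vesentini} E.~Vesentini.
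On the subharmonicity of the spectral radius.
{\em Boll. Un. Mat. Ital. (4)}, 1:427--429, 1968.

\end{thebibliography}

\end{document}
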